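# Approximating POMDPs with Few Hidden States and Few Interventions in Time Polylogarithmic in the Horizon

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a partially observable Markov decision process (POMDP), an agent collects reward while seeing only indirect evidence of its state. The witness algorithm [Littman, 1994] measures the cost of solving such a problem against the complexity of its solution: a step of value iteration takes time polynomial in the number of policy trees that represent the Q-functions.

That guarantee helps little when the discount factor $\gamma$ is close to 1. Write $H=1/(1-\gamma)$ for the horizon. Littman's analysis calls for on the order of $H$ iterations, each $H$ times more accurate than the final answer. Grid methods take time $(H/\epsilon)^{O(n)}$ for $n$ hidden states [Lovejoy, 1991, Even-Dar *et al.*, 2005, Asadi *et al.*, 2025]. Since $\gamma$ may be only $O(\log H)$ bits long, these bounds are exponential in the input length even when $n$ is constant.

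This paper measures a solution differently, by the number $K$ of times it departs from a default behavior before its belief state is next reset. For fixed $n$ and nonnegative rewards, we come within a factor $1-\epsilon$ of the best such policy in time polynomial in the input length, $K$ and $1/\epsilon$. The dependence on $H$ is therefore polylogarithmic. The hidden process and the sensor are arbitrary: we assume no mixing, observability or filter stability.

For optimal stopping, and for replacement with perfect inspection, $K=1$ covers every policy. With $n$ fixed, these problems thus have a fully polynomial approximation scheme. We also prove that policy trees cannot match this. Already for $K=1$, a near-optimal tree may need almost $H^{(n-1)/2}$ distinct subtrees at one depth. Whether the dependence on $K$ can be removed remains open.

### 1.1 Application scenario

A controller reads a vibration sensor on a turbine many times a second. The hidden state combines the wear of a bearing, which changes over years, with a load that changes in seconds. One reading says almost nothing about wear, and what it says depends on the load. The controller can keep running, inspect the turbine, or replace the bearing. This is a noisy-sensor version of the maintenance problem of Ross [Ross, 1971].

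A good policy must accumulate tiny amounts of evidence over an enormous number of steps. Yet it makes only one real decision between inspections. We would like to pay for the decisions and not for the steps.

### 1.2 Notation

The state consists of an observed *location* $q\in\mathcal Q$ and a *hidden state* $s\in\{1,\dots,n\}$, as in [Ong *et al.*, 2010]. Only $n$ is held fixed. Each location has its own finite set of actions. One of them is the *default*, and the others are *interventions*.

Action $a$ pays $R[s,a]\in[0,1]$. The entry $T_{a,o}[s,s']$ is the probability that it moves the hidden state from $s$ to $s'$ and produces observation $o$. The next location is then $q_{a,o}$. All numbers, including $\gamma\in(0,1)$, are rationals written in binary.

Some locations are designated as *anchors*. An anchor $i$ comes with a distribution $b_i$, and every row of every matrix $T_{a,o}$ that leads to $i$ must be a multiple of $b_i$. Thus the belief state on arrival is always $b_i$. Resetting or revealing the hidden state leads to an anchor. The process starts at an anchor, which can be arranged by copying the initial location. There need not be any other anchor.

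We write $h=1-\gamma$, $|x|=\sum_s|x[s]|$, and $x\odot y$ for the componentwise product. Exponentials and logarithms of vectors are also componentwise.

### 1.3 Objective

The value of a policy is
$$J(\pi)=h\,\mathbb E\sum_{t\ge0}\gamma^tR[s_t,a_t].$$
A *$K$-policy* makes at most $K$ interventions from each visit to an anchor until the next visit, if there is one. It may use its whole history to choose them. Let $J_K$ be the optimal value over $K$-policies and $J^*$ the optimal value over all policies.

**Theorem 1** *(Planning with few interventions): Fix $n$. Given a POMDP as above, an integer $K\ge1$ and a rational $\epsilon\in(0,1)$, one can compute a number $\bar J$ and a randomized $K$-policy $\pi$ with*
$$(1-\epsilon)\bar J\le J(\pi)\le J_K\le\bar J$$
*in time polynomial in the input length, $K$ and $1/\epsilon$. The policy chooses its $t$-th action in time polynomial in these quantities and $\log t$.*

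**Corollary 1** *(Two special cases): Fix $n$ and assume nonnegative rewards.*

*(a) Suppose every cycle of locations that uses an intervention passes through an anchor. Then a policy of value at least $(1-\epsilon)J^*$ can be found in time polynomial in the input length and $1/\epsilon$.*

*(b) In any ordinary $n$-state POMDP, a policy within a factor $1-\epsilon$ of the best policy that changes its action at most $K$ times can be found in time polynomial in the input length, $K$ and $1/\epsilon$.*

**Proof:** Scale the rewards into $[0,1]$. In (a), no location is the site of two interventions between anchors, so $J_{|\mathcal Q|}=J^*$. In (b), let the location record the last action, make repeating it the default, and allow $K+1$ interventions. □

Part (a) includes optimal stopping of any hidden Markov chain, as well as the turbine problem.

## 2 Value functions for excursions

This section cuts the process at its anchors and introduces the measure of error used in the rest of the paper.

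### 2.1 Excursions

We read discounting as termination. After each action is chosen, the process ends with probability $h$. If it ends, it is a *win* with probability $R[s,a]$ and a *loss* otherwise. Then $J(\pi)$ is the probability of winning.

An *excursion* runs until the process ends or arrives at an anchor. Its *outcome* $j$ is a win, a loss, or that anchor. Let $e_{a,j}[s]$ be the probability that action $a$, taken in hidden state $s$, ends the excursion with outcome $j$. For observations that do not lead to an anchor, put $M_{a,o}=\gamma T_{a,o}$. Sums over $o$ range over these observations only.

We work with unnormalized belief states, which are row vectors $x\ge0$. They satisfy
$$\sum_o|xM_{a,o}|+\sum_jx\cdot e_{a,j}=|x|,\qquad \sum_jx\cdot e_{a,j}\ge h|x|.\tag{1}$$
All functions $F(q,x)$ below are homogeneous of degree one in $x$ and bounded on the simplex. We omit their arguments when we can.

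### 2.2 Inflated payoffs

Suppose outcome $j$ has a payoff $f_j$ and a weight $w_j$, where
$$|f_j|\le w_j,\qquad 0<\delta\le w_j\le1.\tag{2}$$
We measure error by how far the payoffs must be inflated, to $f+\lambda w$, in order to cover it. Define
$$L_aF(x)=\sum_oF(q_{a,o},xM_{a,o}),\qquad B_a^\lambda F(x)=\sum_j(x\cdot e_{a,j})(f_j+\lambda w_j)+L_aF(x).$$
The operators $L_0$ and $B_0^\lambda$ use the default action at each location.

Let $V_k^\lambda(q,x)$ be the optimal expected inflated payoff of an excursion with at most $k$ interventions. Then
$$V_k^\lambda=\max\Big\{B_0^\lambda V_k^\lambda,\ \max_aB_a^\lambda V_{k-1}^\lambda\Big\},\tag{3}$$
where $a$ ranges over interventions and the second term is absent if $k=0$.

As usual [Smallwood and Sondik, 1973], the value of each policy is linear in $x$, so
$$V_k^\lambda(q,x)=\max_{(\alpha,\beta)}\ x\cdot(\alpha+\lambda\beta).\tag{4}$$
Here $\alpha[s]$ and $\beta[s]$ are a policy's expected payoff and weight from hidden state $s$, and the maximum is over the closure of the set of such pairs. Componentwise, $-\beta\le\alpha\le\beta$ and $\delta\le\beta\le1$. Thus $V_k^\lambda$ is convex in $\lambda$, and for $\nu\ge0$,
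$$\nu\delta|x|\le V_k^{\lambda+\nu}-V_k^\lambda\le\nu|x|.\tag{5}$$

A *certificate* for the payoffs $f+\lambda w$ is a list of functions $F_0,\dots,F_K$ with
$$F_k\ge B_0^\lambda F_k\quad(k\ge0),\qquad F_k\ge B_a^\lambda F_{k-1}\quad(k\ge1,\ a\text{ an intervention}).\tag{6}$$
The right side of Equation 3 is a monotone contraction in $V_k^\lambda$. By induction on $k$, every certificate therefore has $F_k\ge V_k^\lambda$. A certificate remains valid if the payoffs are lowered.

For the rest of the paper, set
$$\Lambda=\lceil128+16\ln(1/(h\delta))\rceil .$$

## 3 Analytic upper bounds

An error in Inequality 6 can be collected $H$ times, so a certificate has to be represented very precisely. Analytic functions make this affordable, because their polynomial approximations converge geometrically. This section shows that a slight inflation of the payoffs leaves room for an analytic certificate.

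### 3.1 Oscillation

Fix a radius $\theta\in(0,1/2]$. We write $\operatorname{osc}F\le\Theta$ if, for every $q$ and $x\ge0$, the function
$$u\mapsto F(q,x\odot(1+u))-F(q,x)$$
extends holomorphically from real $u$ to the polydisc $\{u\in\mathbb C^n:\max_s|u[s]|<\theta\}$, with modulus at most $\Theta(q,x)$ there.

**Lemma 1** *(Belief updates preserve the radius): If $\operatorname{osc}F\le\Theta$, then $\operatorname{osc}L_0F\le L_0\Theta$.*

**Proof:** For a nonnegative matrix $M$, we have $(x\odot(1+u))M=(xM)\odot(1+u')$, where
$$u'[s']=\frac{\sum_sx[s]M[s,s']u[s]}{(xM)[s']}.$$
We take $u'[s']=0$ if the denominator vanishes. Otherwise $u'[s']$ is a fixed convex combination of the components of $u$. So $u\mapsto u'$ is a linear map of the polydisc into itself. Apply the hypothesis at each $xM_{a,o}$ and sum over $o$. □

### 3.2 A smooth maximum

The maximum in Equation 3 destroys analyticity. We replace it by
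$$\Psi(y,g,\tau)=\tau\ln(e^{y/\tau}+e^{g/\tau})=y+\tau\psi(r),\qquad r=\frac{g-y}{\tau},\quad\psi(r)=\ln(1+e^r).$$
This is at least $\max(y,g)$ and is increasing in $y$ and $g$. Its three partial derivatives are
$$1-\psi'(r),\qquad\psi'(r),\qquad\chi(r)=\psi(r)-r\psi'(r).$$
For real $r$, $\chi(r)$ is the entropy of a coin with bias $\psi'(r)$.

We will apply $\Psi$ infinitely often, so we need a bound on oscillation that it preserves with no loss at all. The bound that works is proportional to the distance below a ceiling $W$.

**Lemma 2** *(Smooth maximum): There is an absolute constant $c\in(0,1/12]$ with the following property. Let $\kappa=c/\Lambda$. Suppose the real numbers $y,g,\tau,W$ and $\Gamma>0$ satisfy*
$$\frac{\Gamma}{2\Lambda}\le\tau\le\frac{2\Gamma}{\Lambda},\qquad W-g\le\Gamma,\qquad W-\Psi(y,g,\tau)\ge\frac\Gamma2 .$$
*Then $\Psi$ extends holomorphically to all complex perturbations with*
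$$|\Delta y|\le\kappa(W-y),\qquad|\Delta g|\le c\kappa\Gamma,\qquad|\Delta\tau|\le c\kappa\Gamma/\Lambda,$$
*and for these $|\Delta\Psi|\le\kappa\,(W-\Psi(y,g,\tau))$.*

**Proof:** Scale so that $\Gamma=1$. Let $r_0=(g-y)/\tau$, and let $r$ be the same ratio after the perturbation. Since $y\le W-1/2\le g+1/2$, we have $r_0\ge-\Lambda$. Also $W-y\le1+\tau|r_0|$ and $|\Delta\tau|\le\kappa\tau$. Hence
$$|r-r_0|=\left|\frac{\Delta g-\Delta y-r_0\Delta\tau}{\tau+\Delta\tau}\right|\le8\kappa\Lambda+4\kappa|r_0|.\tag{7}$$

First suppose $r_0\le\Lambda$. Then $|r-r_0|\le12c\le1$ and $W-y\le3$. Put $p=\psi'(r_0)$. On the unit disc around $r_0$,
$$\operatorname{Re}(1+e^r)\ge\max\{1,(1+e^{r_0})/6\}.$$
So $\psi$ is holomorphic on this disc, and $|\psi'|$ and $|\psi''|$ are at most $17p$. The entropy satisfies
$$\chi(r_0)\le p\,(1+\ln(1/p))\le p\,(2+\max(0,-r_0)).\tag{8}$$
Using $\chi'=-r\psi''$, we obtain
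$$|1-\psi'(r)|\le1-p+O(c)p,\qquad|\chi(r)|=O(\Lambda p),$$
with absolute implied constants. Integrating the gradient of $\Psi$ along the perturbation gives
$$|\Delta\Psi|\le\kappa\big[(1-p)(W-y)+O(c)p\big].$$
On the other hand, $\Psi=(1-p)y+pg+\tau\chi(r_0)$. By Inequality 8,
$$W-\Psi\ge(1-p)(W-y)+p\,(W-\max(y,g)-2\tau)\ge(1-p)(W-y)+p/4.$$
The claim follows if $c$ is small enough.

Now suppose $r_0>\Lambda$. By Inequality 7, $|r-r_0|\le12\kappa r_0$, so $\operatorname{Re}r\ge r_0/2$. The formula $\Psi=g+\tau\ln(1+e^{-r})$ gives the holomorphic extension. Since $r_0>128$,
$$|\Delta\Psi|\le|\Delta g|+|\Delta\tau|+24\kappa\tau r_0e^{-r_0/2}\le\kappa/2\le\kappa(W-\Psi).\quad\square$$

### 3.3 The sandwich theorem

**Theorem 2** *(Analytic sandwich): There is a constant $c_n>0$, depending only on $n$, with the following property. Assume Condition 2, and let $k\ge0$, $\lambda\ge0$, $\eta>0$ and $\lambda+\eta\le1$. Then there is a function $U$ such that*
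$$V_k^\lambda\le U\le V_k^{\lambda+\eta},\qquad U\ge B_0^\lambda U,$$
*and $\operatorname{osc}U\le|x|$ for the radius $\theta=c_n\eta/\Lambda^2$. Moreover, $U$ is $(8/h)$-Lipschitz in $x$ for the norm $|\cdot|$.*

The important point is that $1/\theta$ is only polylogarithmic in $H$.

**Proof:** We construct a ceiling, then an analytic floor, and then iterate $\Psi$ between them.

*The ceiling.* Put $\nu=\eta/\Lambda$, $V^{(\ell)}=V_k^{\lambda+\ell\nu}$, $V=V^{(0)}$ and $B=B_0^\lambda$. Define
$$d_\ell=V^{(\ell)}-V,\qquad\Gamma=\sum_{\ell=1}^{\Lambda}2^{-\ell}d_\ell,\qquad W=V+\Gamma,\qquad W_1=V+\Gamma/2.$$
By Inequality 5,
$$\nu\delta|x|/2\le\Gamma\le2\nu|x|.\tag{9}$$

Let $E=\sum_j(x\cdot e_{a,j})w_j$ for the default action $a$. Then $E\ge h\delta|x|$, and Equation 3 gives $V^{(\ell)}\ge BV^{(\ell)}+\ell\nu E$. Both $W$ and $W_1$ are convex combinations of $V^{(0)},\dots,V^{(\Lambda)}$, and $B$ is affine. Therefore
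$$W\le V_k^{\lambda+\eta},\qquad W\ge BW+\tfrac\nu2E,\qquad W_1\ge BW_1+\tfrac\nu4E.\tag{10}$$

*The gap varies slowly.* This is the purpose of the geometric weights. Move along the path $x\odot e^{tz}$, where $\|z\|_\infty\le1$. Each $V^{(\ell)}$ is locally Lipschitz in $t$. Wherever it is differentiable, its derivative equals that of a maximizing term in Equation 4. For $0\le\ell\le\Lambda$, with everything evaluated at the current point of the path, this gives
$$\Big|\frac{d}{dt}V^{(\ell)}\Big|\le2\,x\cdot\beta\le\frac2\nu\big(V^{(\ell+1)}-V^{(\ell)}\big)\le\frac2\nu d_{\ell+1}.$$

We have $d_1\le2\Gamma$. By Inequalities 5 and 9 and the choice of $\Lambda$, we also have $2^{-\Lambda}d_{\Lambda+1}\le\Gamma$, so $\sum_{\ell=1}^\Lambda2^{-\ell}d_{\ell+1}\le3\Gamma$. It follows that $|dV/dt|\le4\Gamma/\nu$ and $|d\Gamma/dt|\le10\Gamma/\nu$ almost everywhere. By Gronwall's inequality, for $F\in\{V,\Gamma\}$ and every real vector $z$,
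$$|F(x\odot e^z)-F(x)|\le\big(e^{10\|z\|_\infty/\nu}-1\big)\Gamma(x).\tag{11}$$

*The floor.* Let $Z$ be a standard Gaussian vector in $\mathbb R^n$ and let $0<\sigma\le\nu/10$. For $F\in\{V,\Gamma\}$, define $\hat F(x)=\mathbb E\,F(x\odot e^{\sigma Z})$. Shifting the Gaussian gives
$$\hat F(x\odot e^\zeta)-F(x)=\mathbb E\Big[\big(F(x\odot e^{\sigma Z})-F(x)\big)\exp\Big(\frac{\zeta\cdot Z}{\sigma}-\frac{\zeta\cdot\zeta}{2\sigma^2}\Big)\Big].$$
The right side is an entire function of $\zeta\in\mathbb C^n$. If $\|\zeta\|_2\le\sigma$, the exponential factor has mean square modulus at most $e$. By Cauchy–Schwarz and Inequality 11, the right side then has modulus at most $C_n(\sigma/\nu)\Gamma(x)$, where $C_n\ge1$ depends only on $n$.

Take $c$ and $\kappa$ from Lemma 2, and set
$$\sigma=\frac{c\kappa\nu}{3C_n},\qquad\theta=\frac{\sigma}{2\sqrt n}.$$
This $\theta$ has the stated form, and $\theta\le\kappa\nu/4$. For $u$ in the polydisc, $\zeta=\ln(1+u)$ has $\|\zeta\|_2\le\sigma$. Thus $|\hat F-F|\le c\kappa\Gamma/3$ and $\operatorname{osc}\hat F\le2c\kappa\Gamma/3$. The functions
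$$G=\hat V+\hat\Gamma/8,\qquad\tau=\hat\Gamma/\Lambda$$
therefore satisfy
$$V\le G\le V+\frac\Gamma4,\qquad\frac{\Gamma}{2\Lambda}\le\tau\le\frac{2\Gamma}\Lambda,\qquad\operatorname{osc}G\le c\kappa\Gamma,\qquad\operatorname{osc}\tau\le\frac{c\kappa\Gamma}\Lambda.\tag{12}$$

*The iteration.* Let $U_0=G$ and $U_{t+1}=\Psi(BU_t,G,\tau)$, with value 0 at $x=0$. We claim that for every $t$,
$$G\le U_t\le W_1,\qquad\operatorname{osc}U_t\le\kappa(W-U_t).\tag{13}$$
The case $t=0$ follows from (12). Assume the claim for $t$, and write $Y=BU_t$. Clearly $U_{t+1}\ge G$.

For the upper bound, put $Y_1=W_1-\nu h\delta|x|/16$. By (10), $Y\le BW_1\le Y_1$. By (9) and (12),
$$Y_1-G\ge\Gamma/8\ge\Lambda\tau/16,\qquad\tau\le\nu|x|/32.$$
Since $e^{-\Lambda/16}\le h\delta$,
$$U_{t+1}\le\Psi(Y_1,G,\tau)\le Y_1+\tau e^{-\Lambda/16}\le W_1.$$

For the oscillation, note that the payoff term of $B$ is linear in $x$ and has oscillation at most $2\theta E\le\kappa\nu E/2$. By Lemma 1 and (10),
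$$\operatorname{osc}Y\le\kappa\big[\tfrac\nu2E+L_0(W-U_t)\big]=\kappa\big[\tfrac\nu2E+BW-Y\big]\le\kappa(W-Y).$$
We also have $W-G\le\Gamma$ and $W-U_{t+1}\ge\Gamma/2$. Lemma 2 now applies at every $(q,x)$ with $x\ne0$, and it proves (13) for $t+1$.

*The limit.* Since $U_1\ge U_0$ and the iteration is monotone, $U_t$ increases to a limit $U$. This limit has $V\le U\le W$ and $U\ge BU$. By Montel's theorem, $\operatorname{osc}U\le\kappa\Gamma\le|x|$.

Finally, each of $V^{(0)},\dots,V^{(\Lambda)}$ is 2-Lipschitz, and smoothing at most doubles a Lipschitz constant. So $G$ is 5-Lipschitz and $\tau$ is 1-Lipschitz. If $U_t$ is $A$-Lipschitz, then $BU_t$ is $(2+\gamma A)$-Lipschitz by (1). The real partial derivatives of $\Psi$ lie in $[0,1]$, so $U_{t+1}$ is $(8+\gamma A)$-Lipschitz. Thus every $U_t$, and hence $U$, is $(8/h)$-Lipschitz. □

## 4 A small representation

The algorithm never carries out the construction of Section 3. It only needs a small space of functions in which to search. From here on, *polynomial* means polynomial in the input length, $K$, $1/\eta$ and $\log(1/\delta)$, for fixed $n$.

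Given $\eta\in(0,1]$, put $\eta'=\eta/(K+3)$ and $\xi=\eta'h\delta/2$. Let $\theta$ be the radius that Theorem 2 gives for $\eta'$, decreased so that $1/\theta$ is an integer. Put $t_i=(1+\theta/2)^{-i}$. Choose the least $N$ and $D$ with
$$t_N\le\frac{\xi h}{16n},\qquad3n2^{n-D}\le\frac\xi2 .$$

Divide each coordinate axis into $[0,t_N]$ and the intervals $(t_{i+1},t_i]$ for $0\le i<N$. This divides the simplex into boxes. In a box with lower corner $\bar x$, use the variables
$$z[s]=\frac{x[s]/\bar x[s]-1}{\theta}\in[0,1/2]\qquad\text{for those }s\text{ with }\bar x[s]>0.$$

Let $\mathcal F_\eta$ consist of the functions that, at each location and on each box, are polynomials in $z$ with degree less than $D$ in each variable and coefficients in $[-4,4]$. They are extended homogeneously off the simplex and need not be continuous. The number of coefficients is at most $|\mathcal Q|(N+1)^nD^n$, which is polynomial.

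**Lemma 3** *(Small certificates): Assume Condition 2, $\lambda\ge0$ and $\lambda+\eta\le1$. Then the payoffs $f+\lambda w$ have a certificate with $F_k\in\mathcal F_\eta$ and $F_k\le V_k^{\lambda+\eta}$ for all $k$.*

**Proof:** Put $\lambda_k=\lambda+(k+1)\eta'$. Theorem 2 gives functions $U_k$ with
$$V_k^{\lambda_k}\le U_k\le V_k^{\lambda_{k+1}},\qquad U_k\ge B_0^{\lambda_k}U_k.$$
For $k\ge1$ and an intervention $a$,
$$U_k\ge V_k^{\lambda_k}\ge B_a^{\lambda_k}V_{k-1}^{\lambda_k}\ge B_a^{\lambda_k}U_{k-1}.$$
Since $\lambda_k\ge\lambda+\eta'$, the $U_k$ satisfy (6) with slack $\eta'h\delta|x|=2\xi|x|$.

Take $x$ in the simplex, in the box with lower corner $\bar x$. Setting its coordinates in $[0,t_N]$ to zero changes $U_k$ by at most $8nt_N/h\le\xi/2$. The resulting point is $\bar x\odot(1+\theta z)$.

As a function of $z$, the value of $U_k$ at this point is holomorphic on the unit polydisc and bounded there by $3|\bar x|\le3$. Its Taylor coefficients are therefore at most 3 in modulus. On $[0,1/2]^n$, dropping the terms with some exponent at least $D$ costs at most $3n2^{n-D}\le\xi/2$.

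This gives $F_k\in\mathcal F_\eta$ with $|F_k-U_k|\le\xi|x|$. By (1), the slack covers the errors on both sides of (6). By (5), $F_k\le V_k^{\lambda_{k+2}}\le V_k^{\lambda+\eta}$. □

## 5 The algorithm

Inequality 6 is linear in the coefficients of the $F_k$ and in the payoffs. It defines a linear program with polynomially many variables and constraints indexed by belief states. Following Littman, we call a belief state at which a candidate fails a *witness*.

### 5.1 Identifying a witness

We use two standard results.

1. For a fixed number of variables, one can decide whether a system of strict polynomial inequalities with rational coefficients has a solution, and find a rational solution if it does. The time is polynomial in the number, degrees and bit lengths of the polynomials [Collins, 1975].
2. Suppose a closed convex set lies in a known box, contains a known ball, and has a polynomial-time separation oracle. Then the ellipsoid method finds a point of the set that minimizes a given linear function to within a given tolerance. The time is polynomial in the dimension and in the bit lengths of the box, the ball, the function and the tolerance [Grötschel *et al.*, 1988].

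**Lemma 4** *(Witness search): Given rational payoffs and functions $F_0,\dots,F_K\in\mathcal F_\eta$ with rational coefficients, one can in polynomial time either verify (6) or find a rational belief state at which it fails.*

**Proof:** Fix a location, an action $a$ and an index $k$. Cut the simplex by the hyperplanes
$$x[s]=0,\qquad x[s]=t_i,\qquad|xM_{a,o}|=0,\qquad(xM_{a,o})[s]=t_i|xM_{a,o}|.$$
In fixed dimension, this arrangement has polynomially many relatively open faces, and they can be listed in polynomial time.

On one face, the box containing $x$ is constant. So are the set of nonzero successors $xM_{a,o}$ and the boxes containing their normalizations. Multiply (6) by the product of $|xM_{a,o}|^{nD}$ over the nonzero successors. Its failure becomes a strict polynomial inequality of polynomial degree. Parametrize the affine hull of the face and apply the first result. □

**Lemma 5** *(Value estimates): Under the assumptions of Lemma 3, with rational data, one can compute in polynomial time a number between $V_k^\lambda(q,x)$ and $V_k^{\lambda+\eta}(q,x)$, for any $k\le K$, any $q$ and any rational $x\ge0$.*

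**Proof:** We may assume $|x|=1$. Minimize $F_k(q,x)$ over certificates for $f+\lambda w$ in $\mathcal F_{\eta/2}$, to within $\eta\delta/2$. Lemma 4 supplies the separation oracle.

Taking every function equal to $3|x|$ satisfies (6) with slack $h|x|$. Changing each coefficient by at most $r$ changes a function by at most $2^nr|x|$, so the feasible set contains a known ball.

The result is at least $V_k^\lambda(q,x)$ because it comes from a certificate. It is at most $V_k^{\lambda+\eta}(q,x)$ by Lemma 3 and (5). □

### 5.2 Acting within an excursion

The estimates are much too coarse to act on greedily, since the error could be paid at every step. Instead, the agent intervenes as soon as an intervention is nearly optimal. It randomizes the meaning of "nearly", so that the resulting losses telescope.

Given $\lambda$ and $\eta$, put $\nu=\eta/(K(\Lambda+1))$. Let the superscript $[\ell]$ stand for $\lambda+\ell\nu$. With $k$ interventions remaining, write $I_a^{[\ell]}=B_a^{[\ell]}V_{k-1}^{[\ell]}$ for the value of intervention $a$. Applying Lemma 5 to each successor gives a number in $[I_a^{[\ell]},I_a^{[\ell+1]}]$. Table 1 gives the policy.

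```
act(k, l0) := {
    if (k = 0) take the default until the excursion ends, and return
    draw i from {1,...,Λ}, with Pr(i) = 2^(-i) for i < Λ
    l := l0 + i
    while (the excursion has not ended) {
        val := a number between V_k[l-1] and V_k[l] at the current belief
        foreach intervention a
            est(a) := a number between I_a[l] and I_a[l+1]
        if (some a has est(a) ≥ val) {
            take a
            if (the excursion has not ended) act(k-1, l0+Λ+1)
            return
        }
        take the default
    }
}
```

Table 1: The policy for one excursion.

**Lemma 6** *(Excursion policy): Under the assumptions of Lemma 5, the policy* `act`$(K,0)$ *has expected payoff at least $V_K^\lambda$ when outcomes are paid $f+(\lambda+\eta)w$.*

**Proof:** We show by induction on $k$ that `act`$(k,\ell_0)$ earns at least $V_k^{[\ell_0]}$ when it is paid at index $\ell_0+k(\Lambda+1)$. This is immediate for $k=0$.

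For $k\ge1$, condition on $\ell$ and define
$$\Phi_\ell=2V_k^{[\ell]}-V_k^{[\ell+1]}.$$

If the policy takes the default, then $I_a^{[\ell]}<V_k^{[\ell]}$ for every intervention $a$. At that belief state, Equation 3 gives $V_k^{[\ell]}=B_0^{[\ell]}V_k^{[\ell]}$. Since $V_k^{[\ell+1]}\ge B_0^{[\ell+1]}V_k^{[\ell+1]}$ everywhere,
$$\Phi_\ell\le B_0^{[\ell-1]}\Phi_\ell.$$

If the policy intervenes with $a$, convexity in $\lambda$ gives
$$\Phi_\ell\le V_k^{[\ell-1]}\le I_a^{[\ell+1]}\le I_a^{[\ell_0+\Lambda+1]}.$$
By the induction hypothesis, the policy earns at least this much from that point on.

Unroll the first inequality until the policy intervenes or the excursion ends. The remainder after $t$ steps is $O(\gamma^t)$, and payoffs increase with the index. So the policy earns at least the initial value of $\Phi_\ell$.

Finally, the average over $\ell$ telescopes:
$$\mathbb E\,\Phi_\ell=V_k^{[\ell_0+1]}-2^{1-\Lambda}\Big(V_k^{[\ell_0+\Lambda+1]}-V_k^{[\ell_0+\Lambda]}\Big)\ge V_k^{[\ell_0]}.$$
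The last step uses (5) and $2^{1-\Lambda}\le\delta$. □

### 5.3 Joining the excursions

It remains to choose the payoffs. We give each anchor $i$ a value $v_i$, and fix $v_{\rm win}=1$ and $v_{\rm loss}=0$. An excursion from $i$ is paid in proportion to the change in value:
$$f^i_j=(v_j-v_i)/4.$$
The linear program in Table 2 finds all of these values at once.

> **Variables:** $v_i\in[-1,3]$ and $F^i_0,\dots,F^i_K\in\mathcal F_\eta$, for each anchor $i$
>
> **Minimize:** $\sum_iv_i$
>
> **Certificate constraints:** for each $i$, the list $F^i_0,\dots,F^i_K$ is a certificate for $f^i$
>
> **Anchor constraints:** for each $i$, $F^i_K(i,b_i)\le0$

Table 2: The linear program for the anchor values.

**Proof of Theorem 1:** Let $m$ be the number of anchors and $i_0$ the initial one.

*Parameters.* We have $J_K>0$ exactly when a win is reachable in the graph whose nodes record the location, the hidden state and the number of interventions remaining. If it is not reachable, return 0 and the default policy. Otherwise a shortest winning path has length at most $n|\mathcal Q|(K+1)$. Its probability is a lower bound $J_{\min}$ on $J_K$, and $\log(1/J_{\min})$ is polynomial. Set
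$$\eta=\frac{\epsilon}{12m},\qquad\delta=\frac{\epsilon hJ_{\min}}4.$$

The point with $v_i=2$ and $F^i_k=-h|x|/8$ satisfies the certificate and anchor constraints with slack $h/8$ on the simplex. So the feasible set contains a known ball. Using Lemma 4, find a feasible point within $\eta\delta$ of the optimum, and put $\bar J=v_{i_0}$.

*Upper bound.* The constraints imply that every excursion from $i$ with at most $K$ interventions has an outcome $j$ with $\mathbb E\,v_j\le v_i$. Under any $K$-policy, the values of successive outcomes therefore form a bounded supermartingale. It almost surely ends at a win or a loss. Hence $J_K\le\bar J$. Starting from the other anchors shows in the same way that every $v_i\ge0$.

*Each anchor is nearly tight.* Fix an anchor $i$, and take $f=f^i$ and $w_j=|f_j|+\delta$. Condition 2 holds because $|f_j|\le3/4$ and $\delta\le1/4$. We claim that $V_K^{2\eta}(i,b_i)>0$.

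Suppose not. Then Lemma 3 gives a certificate in $\mathcal F_\eta$ for $f+\eta w$ with $F_K(i,b_i)\le0$. Lower $v_i$ by $4\eta\delta$. Each payoff $f^i_j$ rises by at most $\eta\delta\le\eta w_j$, so the new certificate serves for anchor $i$. The payoffs of the other anchors do not rise, so their certificates remain valid. This is a feasible point whose objective is lower by $4\eta\delta$, a contradiction.

*The policy.* On each visit to an anchor $i$, let $\pi$ run `act`$(K,0)$ with these $f$ and $w$ and with $\lambda=2\eta$. Put $\mu=3\eta\le1/4$. By Lemma 6, the outcome $j$ satisfies $\mathbb E[f_j+\mu w_j]\ge0$, so
$$\mathbb E\big[(v_j-v_i)+\mu|v_j-v_i|\big]\ge-\delta.\tag{14}$$

There may be about $H$ excursions, but the term in $\mu$ does not accumulate over them. To see this, let $\phi$ be the convex piecewise-linear function with $\phi(0)=0$ whose slope is multiplied by $(1+\mu)/(1-\mu)$ at each distinct anchor value and whose last slope is 1. All of its slopes are at least $1-2\mu m=1-\epsilon/2$.

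At $v_i$, the left and right slopes of $\phi$ are $(1-\mu)\rho_i$ and $(1+\mu)\rho_i$ for some $\rho_i\in(0,1]$. By convexity,
$$\phi(v_j)-\phi(v_i)\ge\rho_i\big[(v_j-v_i)+\mu|v_j-v_i|\big].$$
By (14), each excursion lowers the expectation of $\phi(v)$ by at most $\delta$. The expected number of excursions is at most $1/h$. Since $\phi(0)=0$ and $\phi(1)\le1$,
$$J(\pi)\ge\phi(\bar J)-\delta/h\ge(1-\epsilon/2)\bar J-\epsilon J_{\min}/4\ge(1-\epsilon)\bar J.$$

*Running time.* The quantities $1/\eta$ and $\log(1/\delta)$ are polynomial in the input length, $K$ and $1/\epsilon$. Hence so is the time to solve Table 2. Each action requires polynomially many calls to Lemma 5. Section 7.1 shows that the belief state can be maintained within the stated time. □

## 6 Policy trees must be wide

Say that a deterministic policy has *width* $m$ if it has at most $m$ memory states at each time. Its action depends on the time and the memory state. Its next memory state depends on these and the new observation.

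Value iteration builds each policy tree from trees kept at the previous iteration. If it keeps at most $m$ trees per iteration, under any pruning rule, then every tree it builds has width at most $m$. The same is true of a deterministic controller with $m$ nodes.

**Theorem 3** *(Width lower bound): Fix $n\ge2$ and $\omega>0$. There are constants $\epsilon,C>0$ such that, for every perfect square $H\ge4$, some POMDP with $n$ hidden states, discount $1-1/H$ and description length $O(\log H)$ has the following properties. Every policy is a 1-policy, and every deterministic policy of value at least $(1-\epsilon)J^*$ has width at least $H^{(n-1)/2-\omega}/C$.*

Theorem 1 solves these instances to the same accuracy in time polynomial in $\log H$.

**Proof:** The hidden state is uniformly distributed and never changes. At each step, a deadline is announced with probability $h$. Otherwise the agent receives a signal $o\in\{1,\dots,n\}$ with probability
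$$\big(1+\sigma\sqrt h\,X[s]\big)/n,\qquad\text{where }X[s]=\mathbf 1\{o=s\}-1/n.$$
On the step after the deadline, the agent answers with a vector $u$ from a finite set $\mathcal U$ of rational vectors whose components sum to zero. It receives
$$\tfrac12+\sigma u[s]-\sigma^2\|u\|_2^2/(2n).$$
There are no other choices or rewards. We will choose an integer $A\ge2$, the set $\mathcal U$, a small rational $\sigma>0$, and $\epsilon$, in that order and independently of $H$.

*A good policy estimates a sum.* Up to a constant factor, a policy's value is the average over $t$ of its expected reward after $t$ signals, with weights $p_t=(1-\gamma^2)\gamma^{2t}$.

From now on, take expectations over independent uniform signals, and let $S_t=X_1+\dots+X_t$. The likelihood ratio of hidden state $s$ is
$$\prod_{i\le t}\big(1+\sigma\sqrt hX_i[s]\big)=1+\sigma\sqrt hS_t[s]+r_s .$$
The terms of the expanded product are orthogonal, so $\mathbb E\,r_s^2\le z^2e^z$ with $z=\sigma^2ht$. Hence $\sum_tp_t\,\mathbb E|r_s|=O(\sigma^2)$. The components of $u$ and of $S_t$ sum to zero, so the average reward is
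$$\frac12+\frac{\sigma^2}{2n}\sum_tp_t\,\mathbb E\Big[\|\sqrt hS_t\|_2^2-\|u-\sqrt hS_t\|_2^2\Big]+O(\sigma^3).$$
The implied constant depends only on $n$ and $\mathcal U$.

The weighted fourth moment of $\|\sqrt hS_t\|_2$ is bounded independently of $H$. If $\mathcal U$ is a fine net of a large ball, a policy with full memory can therefore make the weighted squared error as small as we like. Then taking $\sigma$ and $\epsilon$ small forces every policy of value at least $(1-\epsilon)J^*$ to satisfy
$$\sum_tp_t\,\mathbb E\|u-\sqrt hS_t\|_2^2\le\frac1{20A^2}.$$
The times in $[H,2H]$ have total weight at least $1/20$. So at some such time $T$, the policy's memory determines $S_T$ with mean square error at most $T/A^2$.

*The estimate is good at every time scale.* Keep only the first $d=n-1$ coordinates. Let $Y_t$ be the memory state after $t$ signals, and put
$$y_t=\mathbb E[S_t\mid Y_t],\qquad\mathrm{err}_t=\mathbb E\|S_t-y_t\|_2^2.$$
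For $\ell\le t$, let $Z=S_t-S_{t-\ell}$. The vector $S_{t-\ell}-y_{t-\ell}$ has conditional mean zero given $Y_{t-\ell}$ and the later signals, and these determine $y_t$. Hence
$$\mathrm{err}_t-\mathrm{err}_{t-\ell}=\mathbb E\|y_{t-\ell}+Z-y_t\|_2^2.$$
Choose $t\le T$ to minimize $\mathrm{err}_t-2t/A^2$. The minimum is at most $-T/A^2$, so $t\ge T/2$. By minimality, for all $\ell\le t$,
$$\mathbb E\|y_{t-\ell}+Z-y_t\|_2^2\le2\ell/A^2.\tag{15}$$

*Each scale costs memory.* Let $N_j=\lfloor y_t/A^j\rfloor$ componentwise, so that $N_{j-1}$ determines $N_j$. Take $j\ge1$ with $\ell=A^{2j}\le t$, and write $Y=Y_{t-\ell}$. An integer vector with bounded second moment has bounded entropy. Below, the $O(1)$ terms depend only on $d$.

By (15), $N_j-\lfloor y_{t-\ell}/A^j\rfloor$ has bounded second moment. So $\operatorname{Ent}(N_j\mid Y)=O(1)$.

Also by (15), $N_{j-1}$ differs from $N'=\lfloor(y_{t-\ell}+Z)/A^{j-1}\rfloor$ by a vector with bounded second moment. The vector $Z$ is independent of $Y$. It is a shifted multinomial, and it takes each value with probability $O(\ell^{-d/2})$. Given $Y$, each value of $N'$ therefore has probability $O(A^{-d})$. So $\operatorname{Ent}(N_{j-1}\mid Y)\ge d\ln A-O(1)$.

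Together, these give
$$\operatorname{Ent}(N_{j-1}\mid N_j)\ge\operatorname{Ent}(N_{j-1}\mid Y)-\operatorname{Ent}(N_j\mid Y)\ge d\ln A-O(1).$$
Now sum over $j$. Since $N_0$ is a function of $Y_t$, a policy of width $m$ has
$$\ln m\ge\operatorname{Ent}(N_0)\ge\Big\lfloor\frac{\ln t}{2\ln A}\Big\rfloor\big(d\ln A-O(1)\big).$$
As $t\ge H/2$, a large enough $A$ proves the theorem. □

The theorem concerns the policy trees themselves. It does not rule out using a small set of vectors to guide an agent that tracks its belief state separately.

## 7 Odds and ends

This section settles one implementation detail and relates the results to earlier work.

### 7.1 Keeping the belief state short

The exact belief state after $t$ steps can need a number of bits linear in $t$. The policy can use an approximation instead. Let $\nu$ be as in Section 5.2 and put $\nu'=\nu/16$. Suppose $|x|=1$ and
$$|\tilde x[s]-x[s]|\le\nu'x[s]+\nu'\delta/n\qquad\text{for all }s.$$
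For $\lambda\in[0,1]$, each term of Equation 4 then changes by at most $4\nu'\,x\cdot\beta$. So
$$V_k^{\lambda-\nu/4}(x)\le V_k^\lambda(\tilde x)\le V_k^{\lambda+\nu/4}(x).$$
The same holds for $I_a$, which is a maximum over the policies that begin with $a$. Thus an estimate at $\tilde x$ for the middle half of an index interval is a valid estimate at $x$ for the whole interval.

To obtain $\tilde x$, keep the unnormalized belief state in floating point, with relative rounding error at most $\nu'/(20t^2)$ at step $t$. Multiplying by a nonnegative matrix does not enlarge componentwise relative errors. When an action is needed, normalize a copy and set its entries below $\nu'\delta/(2n)$ to zero. The mantissas and exponents need polynomially many bits plus $O(\log t)$.

### 7.2 Comparison to earlier work

Several earlier positive results restrict the hidden process or the sensor. Golowich *et al.* [2022] give a quasipolynomial algorithm under an observability condition, with the horizon in unary. Bordais and Raskin [2026] approximate undiscounted values when the hidden state never changes, using exponential space for probabilities written in binary. Fijalkow *et al.* [2026] prove approximability when the next state is determined by the current state, action and observation. These results do not fix $n$, so they are not directly comparable to ours. For fixed $n$ and an arbitrary hidden process, we know of no earlier bound polynomial in $\log H$, even for optimal stopping.

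Several of our ingredients have precedents:

- Linear programming over polynomial value functions goes back to Schweitzer and Seidmann [1985].
- Smoothing the maximum in a stopping problem is a form of penalization [Bensoussan and Lions, 1982]. Perturbing a control problem and then mollifying its value function is Krylov's method [Krylov, 2000].
- The action of nonnegative matrices on complex neighborhoods of the positive cone is used by Han and Marcus [2006] and Rugh [2010].
- The argument with $\phi$ in Section 5.3 is a version of the stability of Markov chains under relative perturbations [O'Cinneide, 1993].
- That weak evidence requires large memory was shown by Hellman and Cover [1970] for time-invariant machines and by Braverman *et al.* [2020] for time-varying ones. Theorem 3 is a multidimensional version with an explicit exponent. It sums entropy over scales in the manner of Hochman and Shmerkin [2012].

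The main new ingredient is Theorem 2. Its smoothing level adapts to the belief state, and its invariant (13) keeps the radius of analyticity from shrinking over an unbounded number of steps.

### 7.3 Limits of the result

The degree of the polynomial in Theorem 1 grows with $n$, and we make no claim that the algorithm is practical. Some restriction on $n$ is needed unless P = PSPACE. Taking $K$ to be the horizon, with the location as a clock and $\gamma$ close to 1, captures finite-horizon POMDPs, whose values are PSPACE-hard to approximate [Lusena *et al.*, 2001].

The guarantee is relative. If rewards can be negative, shifting them gives an additive error in $J$ of $\epsilon$ times the reward range. This is weaker than an error of $\epsilon$ in the unnormalized total reward.

The sandwich theorem treats one default action per location, and Lemma 3 spends some accuracy on each intervention. For a POMDP whose good policies change action constantly and never reach an anchor, $K$ may be as large as the horizon, and we obtain no improvement.

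## 8 Contributions

This paper showed that, with a fixed number of hidden states and nonnegative rewards, the best policy with $K$ interventions between anchors can be approximated in time polynomial in the input length, $K$ and $1/\epsilon$. Under the same conditions, this gives a fully polynomial approximation scheme for stopping, replacement and perfect-inspection problems, with arbitrary hidden dynamics and a discount factor written in binary.

It also showed that value iteration over policy trees cannot build a near-optimal tree within this bound, however it prunes. The witness method's search for a belief state that refutes the current solution carries over intact. The exponential saving comes from searching among piecewise-polynomial upper bounds in place of sets of policy trees.
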